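# Sharp Overrelaxation Bounds for Hybrid Approximate Proximal Point Methods with Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid approximate proximal point method of Ceng, Liou, and Naraghirad relaxes an inexact proximal step twice: by a factor $\gamma$ before projecting onto a closed convex set that contains the domain of the operator, and by a factor $\beta\in(0,1]$ afterwards. We ask how large $\gamma$ may be when both factors are constant. Let $\eta<1$ be the relative error tolerance, and let the proximal parameters $\lambda_n$ be bounded away from zero. Weak convergence for all solvable problems and all such $\lambda_n$ holds exactly when $2\beta+(1+\eta)\gamma\le4$ and $\beta\gamma(1+\eta)<2$. If $\lambda_{n+1}/\lambda_n\to1$ and the relative errors tend to zero, the exact condition is $\beta\gamma<2$. For convex minimization with $\limsup\lambda_{n+1}/\lambda_n\le1$, we find the exact threshold for every fixed $\eta$. An anchored version converges strongly under the same conditions. As an application, the forward-backward method for a cocoercive operator and a subdifferential, started in the domain of the convex function, converges weakly for arbitrarily large step sizes under suitable underrelaxation.

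## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed, and convex, and $T$ is a maximal monotone operator on $H$ with $\operatorname{dom}T\subset C$ and $Z:=T^{-1}(0)\ne\emptyset$. Given $x_n$ and $\lambda_n>0$, an inexact proximal step produces a point $\overline x_n$ and an error $e_n$ such that
$$x_n+e_n\in\overline x_n+\lambda_nT\overline x_n. \tag{1.1}$$
Rockafellar [1] took $x_{n+1}=\overline x_n$ and required summable errors. Solodov and Svaiter [2] showed that a fixed relative tolerance,
$$\|e_n\|\le\eta\|x_n-\overline x_n\|,\qquad 0\le\eta<1, \tag{1.2}$$
suffices if one moves to the corrected point $\overline x_n-e_n$ instead. That point may leave $C$, and Cho et al. [3] and Qin et al. [4] studied schemes that project it back. Ceng et al. [5] then added a second relaxation inside the projection. Apart from a summable perturbation, which we omit, their weak convergence result is the following.

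**Theorem CLN** (see [5, Theorem 3.5]). *Assume (1.1), (1.2), and $\liminf\lambda_n>0$. Let $\beta_n,\gamma_n\in[0,1]$ have positive lower limits. For $x_0\in C$, the iteration*
$$x_{n+1}=(1-\beta_n)x_n+\beta_nP_C\big[(1-\gamma_n)x_n+\gamma_n(\overline x_n-e_n)\big] \tag{1.3}$$
*converges weakly to a zero of $T$.*

They also proved a strong convergence theorem for an anchored variant.

If $C=H$, only the product of the two factors matters. Overrelaxation is then well understood [6, 7], and for constant factors the condition is $\beta\gamma(1+\eta)<2$ (see Remark 3.2). The projection separates the two factors. This suggests the question of the present paper: *how large may the inner factor be, and can a small outer factor always compensate for it?*

To treat weak and strong convergence together, fix $\beta\in(0,1]$, $\gamma>0$, and $x_0,u\in C$, and consider
$$\begin{gathered}
y_n=P_C\big[(1-\gamma)x_n+\gamma(\overline x_n-e_n)\big],\qquad z_n=(1-\beta)x_n+\beta y_n,\\
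x_{n+1}=\alpha_nu+(1-\alpha_n)z_n,\qquad n\ge0.
\end{gathered} \tag{1.4}$$
We always assume (1.1), (1.2), $\inf_n\lambda_n>0$, and one of the following:

- **(W)** $\alpha_n=0$ for all $n$;
- **(S)** $\alpha_n\in(0,1)$, $\alpha_n\to0$, and $\sum_n\alpha_n=\infty$.

We say that *the method converges* if $\{x_n\}$ converges weakly to a point of $Z$ in case (W), and strongly to $P_Zu$ in case (S).

Two earlier results apply to case (W) when $e_n=0$ and $\lambda_n=\lambda$ is constant. Then (1.4) is a relaxed forward-backward iteration for the $1$-cocoercive operator $I-(I+\lambda T)^{-1}$. It converges for $2\beta+\gamma<4$ by the work of Giselsson [8] and Bartz et al. [9]; see also [10]. If in addition $T$ is a subdifferential, the forward operator is a gradient, and a result of Salzo [11] gives convergence for $\beta\gamma<2$. For unconstrained gradient descent, the effect of relative errors on the step size is analyzed in [12].

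In this paper we show that the answer depends on the growth of $\{\lambda_n\}$, which plays no role when $C=H$. Define
$$\gamma^*(\beta,\eta)=\begin{cases}\dfrac{2}{\beta(1+\eta)},&(1-\beta)^2\le\dfrac{1-\eta}{1+\eta},\\[3mm] \dfrac{2-\beta}{1-(1-\beta)\sqrt{1-\eta^2}},&\text{otherwise.}\end{cases} \tag{1.5}$$
In each row below, the condition is sufficient for convergence in cases (W) and (S). It is also necessary if the method is to converge in case (W) for all data covered by that row.

| Operator | Parameters $\lambda_n$ | Relative errors | Condition |
|---|---|---|---|
| maximal monotone | arbitrary | at most $\eta$ | $2\beta+(1+\eta)\gamma\le4$ and $\beta\gamma(1+\eta)<2$ |
| maximal monotone | $\lambda_{n+1}/\lambda_n\to1$ | tending to $0$ | $\beta\gamma<2$ |
| subdifferential | $\limsup\lambda_{n+1}/\lambda_n\le1$ | at most $\eta$ | $\gamma<\gamma^*(\beta,\eta)$ |

In the first row, sufficiency under strict inequalities adapts the computation in [8–10]. The main point there is necessity, which holds already for subdifferentials and geometric sequences $\{\lambda_n\}$. The other two rows go beyond the range of Fejér monotonicity.

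Two consequences may be unexpected. First, projecting onto a set that contains the whole domain of $T$ can turn a convergent iteration into an unbounded one. Second, for $\eta>0$ and $\gamma\ge2/(1-\sqrt{1-\eta^2})$, no constant outer factor guarantees convergence, even in the plane with constant $\lambda_n$.

The argument for the second row also extends the step-size range of [11] from gradients to general cocoercive operators (Theorem 4.4). We do not determine the exact threshold for general $T$ with slowly varying $\lambda_n$ when $\beta<1$ and $\eta>0$ is fixed.

## 2. Preliminaries

We write $J_\lambda=(I+\lambda T)^{-1}$ and $\operatorname{prox}_g=(I+\partial g)^{-1}$, and $\iota_C$ denotes the indicator function of $C$. The following facts can be found in [13]. The mapping $I-J_\lambda$ is firmly nonexpansive, and $Z$ is closed and convex. The graph of a maximal monotone operator is sequentially closed in the weak $\times$ strong topology.

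**Lemma 2.1** (see [14]). *Let $V_n\ge0$ and $V_{n+1}\le(1-\alpha_n)V_n+\alpha_ns_n$, where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$, and $\limsup s_n\le0$. Then $V_n\to0$.*

**Lemma 2.2** (Opial; see [13, 15]). *Let $S\subset H$ be nonempty. If $\lim\|x_n-p\|$ exists for each $p\in S$ and every weak sequential cluster point of $\{x_n\}$ lies in $S$, then $\{x_n\}$ converges weakly to a point of $S$.*

For the scheme (1.4), put $\theta=1-\beta$, $\Gamma=(1+\eta)\gamma$, $\chi=1-\eta^2$, and
$$\begin{gathered}
r_n=x_n-\overline x_n,\qquad w_n=r_n+e_n,\qquad d_n=y_n-x_n,\\
b_n=-\gamma w_n-d_n,\qquad D_n=\langle b_n,d_n\rangle,\qquad h_n=x_{n+1}-z_n.
\end{gathered}$$
Then $x_n\in C$, $w_n\in\lambda_nT\overline x_n$, and $y_n=P_C(x_n-\gamma w_n)$. Hence
$$\langle b_n,y_n-c\rangle\ge0,\qquad\forall c\in C. \tag{2.1}$$

**Lemma 2.3.** *For every $p\in Z$,*
$$(1-\eta)\|r_n\|\le\|w_n\|\le(1+\eta)\|r_n\|,\qquad 2\langle w_n,r_n\rangle\ge\|w_n\|^2+\chi\|r_n\|^2, \tag{2.2}$$
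$$\langle w_n,x_n-p\rangle\ge\frac{\|w_n\|^2}{1+\eta}, \tag{2.3}$$
$$D_n\ge0,\qquad\|d_n\|^2+2D_n+\|b_n\|^2=\gamma^2\|w_n\|^2, \tag{2.4}$$
$$\|z_n-p\|^2=\|x_n-p\|^2+\beta^2\|d_n\|^2+2\beta\big[D_n-\gamma\langle w_n,x_n-p\rangle-\langle b_n,y_n-p\rangle\big]. \tag{2.5}$$

*Proof.* The inequalities (2.2) follow from $\|w_n-r_n\|\le\eta\|r_n\|$. They give $\langle w_n,r_n\rangle\ge\|w_n\|^2/(1+\eta)$. Monotonicity gives $\langle w_n,\overline x_n-p\rangle\ge0$, and adding proves (2.3). For (2.4), take $c=x_n$ in (2.1) and expand $\|d_n+b_n\|^2$. For (2.5), expand $\|x_n-p+\beta d_n\|^2$ and substitute $d_n=-\gamma w_n-b_n$ in the cross term. □

The next lemma reduces both kinds of convergence to one inequality. Passing to subsequences on which the dissipation vanishes is a standard device; compare [16].

**Lemma 2.4.** *Suppose that for each $p\in Z$ there are $\varepsilon\in(0,1)$, $K\ge0$, and nonnegative sequences $\{E_n\}$, $\{\Delta_n\}$ with the following properties:*

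(i) *for all large $n$,*
$$\|z_n-p\|^2+E_{n+1}\le\|x_n-p\|^2+(1-\varepsilon)E_n-\Delta_n+K\|h_n\|^2; \tag{2.6}$$

(ii) *$w_n\to0$ along every subsequence on which $\{x_n\}$ is bounded and $\Delta_n\to0$.*

*Then the method converges.*

*Proof.* If $w_n\to0$ along a subsequence, then $r_n\to0$ and $w_n/\lambda_n\to0$ along it. Since $w_n/\lambda_n\in T\overline x_n$, all weak cluster points of the corresponding $x_n$ lie in $Z$.

In case (W), we have $h_n=0$. By (2.6), $\|x_n-p\|^2+E_n$ converges and $\sum(\varepsilon E_n+\Delta_n)<\infty$. Thus $\lim\|x_n-p\|$ exists and $w_n\to0$, so Lemma 2.2 applies.

In case (S), let $p=P_Zu$ and $\tau_n=\alpha_n/(1-\alpha_n)$. Then $h_n=\tau_n(u-x_{n+1})$, so
$$\begin{aligned}
\|z_n-p\|^2&\ge(1+2\tau_n)\|x_{n+1}-p\|^2-2\tau_n\langle u-p,x_{n+1}-p\rangle,\\
\|h_n\|^2&\le2\tau_n^2\big(\|u-p\|^2+\|x_{n+1}-p\|^2\big).
\end{aligned}$$
Put
$$V_n=\|x_n-p\|^2+(1-\varepsilon)E_n,\qquad t_n=2\langle u-p,x_{n+1}-p\rangle+2K\tau_n\|u-p\|^2.$$
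For large $n$ we have $2K\tau_n\le1$ and $(1+\tau_n)(1-\varepsilon)\le1$, and then (2.6) gives
$$(1+\tau_n)V_{n+1}\le V_n-\Delta_n+\tau_nt_n. \tag{2.7}$$
For such $n$, also $t_n\le\frac12V_{n+1}+3\|u-p\|^2$. Hence $V_{n+1}\le\max\{V_n,6\|u-p\|^2\}$, and $\{x_n\}$ and $\{t_n\}$ are bounded.

Rewrite (2.7) as $V_{n+1}\le(1-\alpha_n)V_n+\alpha_ns_n$ with $s_n=t_n-\Delta_n/\tau_n$. Suppose that $s_n\ge s>0$ along a subsequence. Along it, $\Delta_n\le\tau_nt_n\to0$. Therefore $w_n\to0$ and $x_{n+1}-x_n=\beta d_n+h_n\to0$, so the weak cluster points of these $x_{n+1}$ lie in $Z$. Since $p=P_Zu$, we get $\limsup t_n\le0$ along the subsequence, a contradiction. Thus $\limsup s_n\le0$, and Lemma 2.1 gives $x_n\to p$. □

The quantity $G$ below is the regularized gap function. For variational inequalities it was introduced by Fukushima [17], who used $y-x$ as a descent direction for it when the operator has a positive definite Jacobian.

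**Lemma 2.5.** *Let $g$ be proper, convex, and lower semicontinuous. For $x\in\operatorname{dom}g$ and $a\in H$, put*
$$\begin{gathered}
y=\operatorname{prox}_g(x-a),\qquad d=y-x,\qquad b=-a-d,\\
D=g(x)-g(y)+\langle b,d\rangle,\qquad G=D+\tfrac12\|d\|^2.
\end{gathered}$$
*Then $D\ge0$. If primes denote the same quantities for another pair $(x',a')$, then*
$$G'\le g(x')-g(y)+\langle b,y-x'\rangle+\tfrac12\|d-(a'-a)\|^2. \tag{2.8}$$

*Proof.* Since $b\in\partial g(y)$, we have $D\ge0$ and $g(y')\ge g(y)+\langle b,y'-y\rangle$. Therefore
$$G'\le g(x')-g(y)+\langle b,y-x'\rangle+\langle b'-b,d'\rangle+\tfrac12\|d'\|^2.$$
The last two terms add up to $\langle d-(a'-a),d'\rangle-\frac12\|d'\|^2$, which is at most $\frac12\|d-(a'-a)\|^2$. □

The last two lemmas explain formula (1.5). On the disc $\mathbb D=\{(s,t):(s-1)^2+t^2\le\eta^2\}$, define
$$m(s,t)=\Big\|(\theta,0)+\frac\beta2v\Big\|+\frac\beta2\|v\|,\qquad v=(1-\gamma s,\gamma t)\in\mathbb R^2. \tag{2.9}$$

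**Lemma 2.6.** *If $\gamma<\gamma^*(\beta,\eta)$, then $\max_{\mathbb D}m<1$. In the second case of (1.5), there is $(s_*,t_*)\in\mathbb D$ with $t_*>0$ such that $m(s_*,t_*)-1$ has the sign of $\gamma-\gamma^*(\beta,\eta)$.*

*Proof.* The equation $\|(\theta,0)+B\|+\|B\|=1$ describes the ellipse
$$(2B_1+\theta)^2+\frac{4B_2^2}{1-\theta^2}=1.$$
Substitute $B=\beta v/2$ and $1-\theta^2=\beta(2-\beta)$. Since $s>0$ on $\mathbb D$, we see that $m-1$ has the sign of $\gamma\psi-2$, where
$$\psi(s,t)=\beta s+\frac{t^2}{(2-\beta)s}.$$
The maximum of $\psi$ is attained on the boundary of $\mathbb D$. There,
$$\psi=\frac{2-\theta^2s-\chi/s}{2-\beta},\qquad1-\eta\le s\le1+\eta.$$
This expression increases while $\theta s\le\sqrt\chi$ and decreases afterwards. In the first case of (1.5), the maximum is at $s=1+\eta$. In the second, it is at $s_*=\sqrt\chi/\theta\in(1-\eta,1+\eta)$, where we may take $t_*>0$. In both cases $\max\psi=2/\gamma^*(\beta,\eta)$. □

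**Lemma 2.7.** *Let $\widehat x_n=J_{\lambda_n/\chi}\,x_n$ and $R_n=x_n-\widehat x_n$. Then*
$$\|w_n-R_n\|\le\eta\|R_n\|,\qquad\|z_n-\widehat x_n\|\le\big(\max_{\mathbb D}m\big)\|R_n\|. \tag{2.10}$$

*Proof.* We drop the index $n$. For every $\xi\in H$,
$$\|w-\chi\xi\|^2-\eta^2\|w\|^2=\chi\big(\|w-\xi\|^2-\eta^2\|\xi\|^2\big). \tag{2.11}$$
Monotonicity at $\overline x$ and $\widehat x$ gives $\langle w-\chi R,R-r\rangle\ge0$, and hence $\|w-\chi R\|\le\|w-\chi r\|$. By (1.2), the expression (2.11) is nonpositive at $\xi=r$. It is therefore nonpositive at $\xi=R$, which proves the first inequality.

If $R=0$, then $w=0$ and $z=x=\widehat x$. Otherwise put $v=R-\gamma w$ and $Y=y-\widehat x$. Since $\widehat x\in C$, (2.1) gives $\langle v-Y,Y\rangle\ge0$, that is, $\|Y-v/2\|\le\|v\|/2$. Consequently,
$$\|z-\widehat x\|=\|\theta R+\beta Y\|\le\Big\|\theta R+\frac\beta2v\Big\|+\frac\beta2\|v\|=m(s,t)\|R\|,$$
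where $w=sR+w^\perp$ with $w^\perp\perp R$ and $\|w^\perp\|=t\|R\|$. The first inequality says that $(s,t)\in\mathbb D$. □

## 3. Main Results

We begin with arbitrary proximal parameters. Recall that $\Gamma=(1+\eta)\gamma$.

**Theorem 3.1.** *Let $\{x_n\}$ be generated by (1.4). If $2\beta+\Gamma\le4$ and $\beta\Gamma<2$, then the method converges.*

*Proof.* Fix $p\in Z$ and put
$$P_n=\langle w_n,x_n-p\rangle-\frac{\|w_n\|^2}{1+\eta}\ge0,\qquad Q_n=\langle b_n,y_n-p\rangle\ge0.$$
Insert $D_n=-\gamma\langle w_n,d_n\rangle-\|d_n\|^2$ in (2.5) and complete the square. This gives $\|z_n-p\|^2=\|x_n-p\|^2-\Delta_n$, where
$$\Delta_n=\frac\beta2(4-2\beta-\Gamma)\|d_n\|^2+\frac{2\beta}{\Gamma}\Big\|\gamma w_n+\frac\Gamma2d_n\Big\|^2+2\beta(\gamma P_n+Q_n). \tag{3.1}$$
Thus (2.6) holds with $E_n=0$.

Consider a subsequence on which $\{x_n\}$ is bounded and $\Delta_n\to0$. On it, $\{w_n\}$ is bounded by (2.3), and
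$$d_n=-\frac{2}{1+\eta}w_n+o(1),\qquad b_n=-\frac{\Gamma-2}{1+\eta}w_n+o(1).$$
If $2\beta+\Gamma<4$, then $d_n\to0$ and hence $w_n\to0$.

If $2\beta+\Gamma=4$, then $\beta\Gamma<2$ forces $\beta<1$, so $\Gamma>2$. Using $P_n\to0$, we find
$$Q_n=\langle b_n,x_n-p+d_n\rangle=\frac{\Gamma-2}{(1+\eta)^2}\|w_n\|^2+o(1).$$
Since $Q_n\to0$, again $w_n\to0$. Lemma 2.4 now applies. □

*Remark 3.2.* If $C=H$, then $b_n=0$, and (2.3) and (2.5) give
$$\|z_n-p\|^2\le\|x_n-p\|^2-\frac{\beta\gamma(2-\beta\Gamma)}{1+\eta}\|w_n\|^2.$$
So $\beta\Gamma<2$ alone ensures convergence when there is no projection.

Conversely, take $C=H\ne\{0\}$, $T=\partial\iota_{\{0\}}$, $u=0$, $x_0\ne0$, and $e_n=\eta x_n$. For any $\{\lambda_n\}$,
$$x_{n+1}=(1-\alpha_n)(1-\beta\Gamma)x_n.$$
Convergence fails in case (W) if $\beta\Gamma\ge2$. If $\beta\Gamma>2$, then $\|x_n\|\to\infty$ in both cases.

The other condition in Theorem 3.1 is caused by the projection, and it cannot be relaxed either.

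**Theorem 3.3.** *Let $2\beta+\Gamma>4$. Let $H=\ell^2(\mathbb Z)$, let $C$ be its nonnegative cone, and let $u=0$. There is $q>1$ with the following property. For every $\{\alpha_n\}$ satisfying (W) or (S), and every positive sequence with $\lambda_{n+1}\ge q\lambda_n$ for all $n$, there are a Lipschitz convex function $F$ with $F\ge F(0)=0$ and a sequence generated by (1.4) for $T=\partial(F+\iota_C)$ such that $\|x_n\|\to\infty$.*

*Proof.* We first construct the sequence and then fit a function to it. Each coordinate will grow slowly for a long time and then decay under the action of the projection.

*Step 1 (the sequence).* Let $1<\rho<\sigma$ be numbers to be chosen, and let $\epsilon=(\sigma-1)/(\beta\Gamma)$. With the convention $0^0=1$, define for $t\in\mathbb Z$
$$X(t)=\begin{cases}\sigma^t,&t<0,\\ \theta^t,&t\ge0,\end{cases}\qquad W(t)=\begin{cases}-\epsilon\sigma^t,&t<0,\\ \theta^t/2,&t\ge0,\end{cases}$$
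and put $\overline X=X-W\ge0$. Since $\Gamma>2$, checking the two ranges of $t$ gives
$$X(t+1)=\theta X(t)+\beta\max\{0,X(t)-\Gamma W(t)\}. \tag{3.2}$$
Define $\xi_n,\overline\xi_n,\omega_n\in H$ by
$$\xi_n(j)=\rho^jX(n-j),\qquad\overline\xi_n(j)=\rho^j\overline X(n-j),\qquad\omega_n(j)=\rho^jW(n-j).$$
Their norms are $\rho^n$ times their norms at $n=0$. Put $\pi_n=\prod_{j<n}(1-\alpha_j)$ and
$$x_n=\pi_n\xi_n,\qquad\overline x_n=\pi_n\overline\xi_n,\qquad e_n=\eta\pi_n\omega_n.$$
Then (1.2) holds, $w_n=(1+\eta)\pi_n\omega_n$, and (1.4) follows from (3.2). Since $\alpha_n\to0$, we have $\|x_n\|=\pi_n\rho^n\|\xi_0\|\to\infty$. It remains to arrange (1.1).

*Step 2 (inner products).* We have $\langle\omega_n,\overline\xi_{n+k}\rangle=\rho^{2n}\phi(k)$, where
$$\phi(k)=\sum_{t\in\mathbb Z}\rho^{-2t}W(t)\overline X(t+k).$$
In particular, $\phi(0)=S_+-S_-$ with
$$S_+=\frac1{4(1-\theta^2/\rho^2)},\qquad S_-=\frac{\epsilon(1+\epsilon)}{\sigma^2/\rho^2-1}.$$
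As first $\rho\downarrow1$ and then $\sigma\downarrow1$, the difference tends to
$$\frac1{4\beta(2-\beta)}-\frac1{2\beta\Gamma}.$$
This limit is positive because $\Gamma>4-2\beta$. Fix $\rho$ and $\sigma$ so that $\phi(0)>0$ and $\sigma\theta\le1$.

Let $k\ge1$. In the sum defining $\phi(k)$, the terms with $t\ge0$ add up to $\theta^kS_+$. Those with $-k\le t<0$ are nonpositive. Those with $t<-k$ add up to $-(\rho^2/\sigma)^kS_-\le-\theta^kS_-$. Hence
$$\phi(k)\le\theta^k\phi(0)\le\theta\phi(0),\qquad k\ge1. \tag{3.3}$$
For $k\le0$, the Cauchy–Schwarz inequality gives $\phi(k)\le M:=\|\omega_0\|\,\|\overline\xi_0\|$. Set
$$q=\frac{\rho^2M}{\beta\phi(0)}\ge\rho^2.$$

*Step 3 (the function).* Define
$$\ell_n(x)=\frac{\pi_n}{\lambda_n}\big[\langle\omega_n,x\rangle-\theta\phi(0)\pi_n\rho^{2n}\big],\qquad F=(1+\eta)\max\Big\{0,\sup_{n\ge0}\ell_n\Big\}.$$
The slopes of the $\ell_n$ are bounded and $\ell_n(0)\le0$. Thus $F$ is convex and Lipschitz, and $F\ge F(0)=0$. Moreover,
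$$\ell_n(\overline x_i)=\frac{\pi_n\rho^{2n}}{\lambda_n}\big[\pi_i\phi(i-n)-\theta\pi_n\phi(0)\big].$$
For $n=i$, this equals $\beta\phi(0)\pi_i^2\rho^{2i}/\lambda_i>0$. For $n<i$, it is nonpositive by (3.3), since $\pi_i\le\pi_n$. For $n>i$, it is at most
$$\frac{\pi_i^2\rho^{2n}M}{\lambda_n}\le\frac{\pi_i^2\rho^{2i}}{\lambda_i}\cdot\frac{\rho^2M}{q}=\ell_i(\overline x_i).$$
Therefore $F(\overline x_i)=(1+\eta)\ell_i(\overline x_i)$, and so $w_i/\lambda_i\in\partial F(\overline x_i)$. Since $\overline x_i\in C$, this proves (1.1). □

Theorems 3.1 and 3.3 and Remark 3.2 establish the first row of the table. The obstruction disappears when the proximal parameters vary slowly and the tolerance is small.

**Theorem 3.4.** *Let $\beta\gamma<2$. There is $\delta_0>0$, depending only on $\beta$ and $\gamma$, such that the method (1.4) converges whenever $\eta\le\delta_0$ and $|\lambda_n/\lambda_{n+1}-1|\le\delta_0$ for all large $n$.*

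*Proof.* Choose $\delta\in(0,1/2]$ such that
$$\kappa:=\beta\gamma(2-2\delta-\beta\gamma)-80\gamma^2\delta>0,$$
and put $\delta_0=\delta/4$. By (1.2) and (2.2), $\|e_n\|\le\frac\delta2\|w_n\|$. Fix a large $n$.

*Step 1 (comparison of $w_n$ and $w_{n+1}$).* Let $A=I-J_{\lambda_n}$ and $s=\lambda_n/\lambda_{n+1}$. From $w_n\in\lambda_nT\overline x_n$ and $sw_{n+1}\in\lambda_nT\overline x_{n+1}$, we get
$$w_n=A(x_n+e_n),\qquad sw_{n+1}=A\big(z_n+h_n+e_{n+1}+(s-1)w_{n+1}\big).$$
Since $A$ is nonexpansive,
$$\|w_n-Ax_n\|\le\delta\|w_n\|,\qquad\|w_{n+1}-Az_n\|\le\delta\|w_{n+1}\|+\|h_n\|. \tag{3.4}$$
Write $w_{n+1}-w_n=\xi+\zeta$ with $\xi=Az_n-Ax_n$. Firm nonexpansiveness gives $\beta\langle\xi,d_n\rangle\ge\|\xi\|^2$. As $\beta\gamma<2$, it follows that
$$\|d_n-\gamma\xi\|\le\|d_n\|,\qquad\|\xi\|\le\beta\|d_n\|\le2\|w_n\|. \tag{3.5}$$
Hence $\|w_{n+1}\|\le3\|w_n\|+\|\zeta\|$. By (3.4), $\|\zeta\|\le4\delta\|w_n\|+\delta\|\zeta\|+\|h_n\|$, and therefore
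$$\|\zeta\|\le8\delta\|w_n\|+2\|h_n\|. \tag{3.6}$$

*Step 2 (the gap function).* Put $E_n=2D_n+\|d_n\|^2$. By (2.4), each of $E_n$, $\|b_n\|^2$, and $\|d_n\|^2$ is at most $\gamma^2\|w_n\|^2$. Apply Lemma 2.5 with $g=\iota_C$ to the pairs $(x_n,\gamma w_n)$ and $(x_{n+1},\gamma w_{n+1})$. Since $y_n-x_{n+1}=\theta d_n-h_n$, (3.5) and (3.6) give
$$\begin{aligned}
E_{n+1}&\le2\theta D_n+2\gamma\|w_n\|\|h_n\|+\big(\|d_n\|+\gamma\|\zeta\|\big)^2\\
&\le E_n-2\beta D_n+80\gamma^2\delta\|w_n\|^2+(2\gamma+4\gamma^2)\|w_n\|\|h_n\|+8\gamma^2\|h_n\|^2.
\end{aligned} \tag{3.7}$$

*Step 3 (conclusion).* For $p\in Z$, (2.1) and Lemma 2.3 give
$$\|z_n-p\|^2\le\|x_n-p\|^2+2\beta D_n-\beta\gamma(2-2\delta-\beta\gamma)\|w_n\|^2. \tag{3.8}$$
When (3.7) and (3.8) are added, the terms in $D_n$ cancel. By Young's inequality, there is $K$ independent of $n$ such that
$$\|z_n-p\|^2+E_{n+1}\le\|x_n-p\|^2+E_n-\frac{2\kappa}3\|w_n\|^2+K\|h_n\|^2.$$
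Lemma 2.4 applies with $\Delta_n=\kappa\|w_n\|^2/3$ and $\varepsilon=\min\{1/2,\kappa/(3\gamma^2)\}$. □

**Corollary 3.5.** *Suppose that $\lambda_{n+1}/\lambda_n\to1$ and $\|e_n\|\le\eta_n\|x_n-\overline x_n\|$ with $\eta_n\to0$. If $\beta\gamma<2$, then the method converges. If $\beta\gamma\ge2$, it can fail in case (W), even with $e_n=0$.*

*Proof.* Apply Theorem 3.4 to a tail of the sequence, and use Remark 3.2 with $\eta=0$. □

For example, take $\beta=1/10$, $\gamma=10$, and $e_n=0$. The method converges for every $T$ if $\lambda_n=(n+1)^a$ with $a\ge0$. It can be unbounded if $\lambda_n=q^n$ with $q$ large.

## 4. Applications

We first consider the minimization of a convex function. Here the effect of a fixed tolerance can be determined exactly.

**Theorem 4.1.** *Let $T=\partial f$, where $f:H\to(-\infty,+\infty]$ is proper, convex, and lower semicontinuous, has a minimizer, and satisfies $\operatorname{dom}f\subset C$. Let $\{x_n\}$ be generated by (1.4), and assume that*
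$$\limsup_{n\to\infty}\frac{\lambda_{n+1}}{\lambda_n}\le1,\qquad\gamma<\gamma^*(\beta,\eta).$$
*In case (W), $\{x_n\}$ converges weakly to a minimizer of $f$. In case (S), it converges strongly to the minimizer nearest to $u$.*

*Proof.* We may assume that $\min f=0$. By Lemma 2.6, $\rho:=\max_{\mathbb D}m<1$. In the notation of Lemma 2.7, consider the scaled Moreau envelope
$$\Phi_n=\min_{\xi\in H}\Big\{\frac{2\lambda_n}\chi f(\xi)+\|x_n-\xi\|^2\Big\}=\frac{2\lambda_n}\chi f(\widehat x_n)+\|R_n\|^2.$$
Put $q_n=\max\{1,\lambda_{n+1}/\lambda_n\}$, so that $q_n\to1$. By (2.10),
$$\|x_{n+1}-\widehat x_n\|^2\le(\rho\|R_n\|+\|h_n\|)^2\le\rho\|R_n\|^2+\frac{\|h_n\|^2}{1-\rho}.$$
Taking $\xi=\widehat x_n$ in the definition of $\Phi_{n+1}$, we obtain
$$\Phi_{n+1}\le q_n\Phi_n-(1-\rho)\|R_n\|^2+\frac{\|h_n\|^2}{1-\rho}. \tag{4.1}$$

Let $p\in Z$, and take $\xi=\overline x_n$ in the definition of $\Phi_n$. The subgradient inequality and (2.2) give
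$$\chi\Phi_n\le2\langle w_n,\overline x_n-p\rangle+\chi\|r_n\|^2\le2\langle w_n,x_n-p\rangle.$$
By (2.4) and (2.10), we also have $\beta^2\|d_n\|^2+2\beta D_n\le\beta\gamma^2\|w_n\|^2\le4\beta\gamma^2\|R_n\|^2$. Hence (2.5) yields
$$\|z_n-p\|^2\le\|x_n-p\|^2+4\beta\gamma^2\|R_n\|^2-\beta\gamma\chi\Phi_n. \tag{4.2}$$

Let $c=4\beta\gamma^2/(1-\rho)$ and $E_n=c\Phi_n$. Adding $c$ times (4.1) to (4.2) gives
$$\|z_n-p\|^2+E_{n+1}\le\|x_n-p\|^2+\Big(q_n-\frac{\beta\gamma\chi}c\Big)E_n+\frac{c}{1-\rho}\|h_n\|^2.$$
For some $\varepsilon\in(0,1/2)$, the coefficient of $E_n$ is eventually at most $1-2\varepsilon$. Since $E_n\ge c\|R_n\|^2\ge c\|w_n\|^2/4$, Lemma 2.4 applies with $\Delta_n=\varepsilon E_n$. □

**Theorem 4.2.** *Let $\gamma\ge\gamma^*(\beta,\eta)$, $H=\mathbb R^2$, $f=\iota_{\{0\}}$, and $u=0$. There is a closed convex cone $C$ such that, for every $\{\lambda_n\}$, some sequence generated by (1.4) with $T=\partial f$ fails to converge in case (W). If $\gamma>\gamma^*(\beta,\eta)$, one can arrange $\|x_n\|\to\infty$ in each of the cases (W) and (S).*

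*Proof.* The first case of (1.5) is covered by Remark 3.2. In the second case $\theta>0$, and we take $(s_*,t_*)$ from Lemma 2.6. Then $m_*:=m(s_*,t_*)\ge1$, with strict inequality if $\gamma>\gamma^*(\beta,\eta)$.

For this $f$, we always have $\overline x_n=0$, and every $w_n$ with $\|w_n-x_n\|\le\eta\|x_n\|$ is allowed. Let
$$x_0=(1,0),\qquad w_0=(s_*,-t_*),\qquad v=x_0-\gamma w_0,\qquad a=\theta x_0+\frac\beta2v.$$
The polar angles $\Theta$ of $v$ and $\varphi$ of $a$ satisfy $0<\varphi<\Theta<\pi$. Let $C$ be the closed cone of vectors with polar angle between $(\varphi-\Theta)/2$ and $(\varphi+\Theta)/2$. It is convex and contains $x_0$. It is also invariant under the reflection $\Sigma$ in the line of angle $\varphi/2$.

The point
$$y=\frac v2+\frac{\|v\|}{2}\,\frac a{\|a\|}$$
lies on the edge of $C$ of angle $(\varphi+\Theta)/2$, and $v-y$ is an outward normal to that edge. Thus $y_0=P_Cv=y$, and
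$$z_0=\theta x_0+\beta y=m_*\frac a{\|a\|}=m_*\Sigma x_0.$$
By symmetry and homogeneity, the step can be repeated. With $\pi_n=\prod_{j<n}(1-\alpha_j)$ and $w_n=\pi_nm_*^n\Sigma^nw_0$, we obtain $x_n=\pi_nm_*^n\Sigma^nx_0$. Since $\Sigma x_0\ne x_0$ and $\alpha_n\to0$, both assertions follow. □

*Remark 4.3.* For $\beta=0.1$ and $\eta=0.6$, the bound on $\gamma$ is $12.5$ without the projection. With the projection, it is $95/14\approx6.79$ in the setting of Theorem 4.1, and $2.375$ for arbitrary $\{\lambda_n\}$. For fixed $\eta>0$, the threshold $\gamma^*(\beta,\eta)$ increases to the finite limit $2/(1-\sqrt{1-\eta^2})$ as $\beta\downarrow0$.

Finally, we apply Lemma 2.5 to the mixed variational inequality $0\in Ax+\partial g(x)$. Here $A:H\to H$ is $\nu$-cocoercive for some $\nu>0$, that is,
$$\langle Ax-Ax',x-x'\rangle\ge\nu\|Ax-Ax'\|^2,\qquad\forall x,x'\in H.$$
Step sizes $\gamma<2\nu$ are classical [13], and the results of [8–10] allow $\gamma<4\nu$. The next theorem imposes no upper bound on $\gamma$, and $A$ need not be a gradient.

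**Theorem 4.4.** *Let $A$ be $\nu$-cocoercive, let $g$ be proper, convex, and lower semicontinuous, and suppose that $A+\partial g$ has a zero. Let $\gamma\ge2\nu$ and $\beta_n\in(0,2\nu/\gamma]$, and assume that*
$$S_n:=\sum_{j=0}^n\beta_j\Big(\frac{2\nu}\gamma-\beta_j\Big)\longrightarrow\infty.$$
*For $x_0\in\operatorname{dom}g$, define*
$$y_n=\operatorname{prox}_{\gamma g}(x_n-\gamma Ax_n),\qquad x_{n+1}=(1-\beta_n)x_n+\beta_ny_n. \tag{4.3}$$
*Then $\{x_n\}$ converges weakly to a zero of $A+\partial g$, and $\|y_n-x_n\|^2=o(1/S_n)$.*

*Proof.* Fix a zero $p$. Replace $A$ by $\gamma(A-Ap)$, replace $g$ by $\gamma\big(g-g(p)+\langle Ap,\cdot-p\rangle\big)$, and take the step size to be $1$. This changes neither the iterates nor the zeros. Now $Ap=0$, $g\ge g(p)=0$, and $A$ is $\kappa$-cocoercive with $\kappa=\nu/\gamma\le1/2$. Since $\beta_n\le2\kappa\le1$, all $x_n$ lie in $\operatorname{dom}g$.

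Let $d_n,b_n,D_n,G_n$ be the quantities of Lemma 2.5 for the pair $(x_n,a_n)$, where $a_n=Ax_n$. Cocoercivity and $\beta_n\le2\kappa$ give $\|d_n-(a_{n+1}-a_n)\|\le\|d_n\|$. The convex function $\xi\mapsto g(\xi)-g(y_n)+\langle b_n,y_n-\xi\rangle$ equals $D_n$ at $x_n$ and $0$ at $y_n$. It is therefore at most $(1-\beta_n)D_n$ at $x_{n+1}$. By (2.8),
$$G_{n+1}\le G_n-\beta_nD_n. \tag{4.4}$$

Next, $\langle a_n,x_n-p\rangle\ge\kappa\|a_n\|^2$ and $\langle b_n,y_n-p\rangle\ge g(y_n)$. Hence
$$\langle d_n,x_n-p\rangle\le D_n-g(x_n)-\kappa\|a_n\|^2\le D_n-\kappa\big(\|a_n\|^2+2g(x_n)\big).$$
Since $a_n=-d_n-b_n$, we also have
$$\|a_n\|^2+2g(x_n)=2G_n+\|b_n\|^2+2g(y_n)\ge2G_n\ge\|d_n\|^2.$$
Combining these estimates with (4.4) gives
$$\|x_{n+1}-p\|^2+2G_{n+1}\le\|x_n-p\|^2+2G_n-2\beta_n(2\kappa-\beta_n)G_n. \tag{4.5}$$
Thus $\sum\beta_n(2\kappa-\beta_n)G_n<\infty$. As $\{G_n\}$ is nonincreasing, for $n>i$ we have
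$$(S_n-S_i)G_n\le\sum_{j>i}\beta_j(2\kappa-\beta_j)G_j.$$
It follows that $G_n\to0$ and then that $S_nG_n\to0$, which proves the rate. By (4.5), $\lim\|x_n-p\|$ exists, and $p$ was an arbitrary zero.

Finally, $Ay_n-Ax_n-d_n\in(A+\partial g)y_n$, and this vector tends to $0$. The operator $A+\partial g$ is maximal monotone because $A$ is monotone, continuous, and everywhere defined [13]. So every weak cluster point of $\{x_n\}$ is a zero, and Lemma 2.2 completes the proof. □

*Remark 4.5.* For constant $\beta_n=\beta$, the condition in Theorem 4.4 is $\beta\gamma<2\nu$. The example $g=0$, $A=I/\nu$ shows that it is sharp.

The subdifferential cannot be replaced by an arbitrary maximal monotone operator $B$. On $\mathbb C=\mathbb R^2$, with $\nu=1$ and $s$ real, let $A$ and $\gamma B$ be multiplication by $is/(1+is)$ and $-i(\gamma-2)s$, respectively. The relaxed forward-backward map is then multiplication by a number of squared modulus
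$$1+2\beta(2\beta+\gamma-4)s^2+O(s^3).$$
For small $s\ne0$, it has unbounded orbits whenever $2\beta+\gamma>4$.
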